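# Counting equilibria one fibre at a time

Claude

*Autonomous unpublished manuscript*

**A short proof of Autio's graph criterion for finite causal value quotients**

Research preprint

## Abstract

A finite deterministic system of mechanisms is simple when each point intervention leaves exactly one solution. Fix a loopless dependency graph and a surjective value map at each coordinate. Autio proved that all compatible simple systems have simple quotients exactly when the coordinates with noninjective, nonconstant value maps induce an acyclic graph. We give a shorter proof of the full theorem, including solution transport and the counterexample with one fine and two coarse equilibria. For sufficiency, clamp the wholly erased coordinates. The coarse system does not change, and the fibre over each coarse equilibrium becomes an acyclic system with an equilibrium of its own. Fine uniqueness allows only one such fibre. For necessity, Autio's counterexample is written in signed coordinates, where its cycle equations reduce to $t=-t$. Under the acyclicity condition, the fibre argument also counts the coarse equilibria of compatible systems that are not simple.

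**Keywords.** Causal abstraction; value quotient; simple structural causal model; fixed point; invariant fibre.

## 1 Problem, background and contribution

Merging values can create an equilibrium. The fine system may keep moving inside one fibre of the quotient map while its image stays still. Autio [1, Theorem 3.1] determined which graphs and quotients exclude this for all compatible simple systems. This note derives the criterion by examining the motion inside a fibre directly.

### 1.1 Earlier work

Simple structural causal models are studied by Bongers et al. [2]. Coarse stationary states that conceal fine cycles appear in Steggles [3], as [1] points out. The only fixed-point fact needed below is that acyclic equations have a unique solution. It is part of Robert's theorem [4], for which see also [5, Theorem 2.2.1], and we include its short proof.

The theorem is Autio's, and the proof in [1] is the only earlier one known to us. Its sufficiency half lifts a given coarse solution in four steps:

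1. Show that the coarse system inherits the dependency graph.
2. Clamp the injective coordinates at values read from the coarse solution, and solve the resulting fine system.
3. Use acyclicity to identify the projection of this fine solution with the given coarse one.
4. Verify the suspended fine equations, so that the clamps can be released.

Its necessity half builds a counterexample from a three-valued classifier and a parity argument.

### 1.2 What is new, and what is borrowed

The new part is the sufficiency argument, which replaces lifting by counting. We clamp the *erased* coordinates, once and at arbitrary values, and apply acyclicity to the *fine* system on each fibre. The fixed point obtained lies in the right fibre by construction, so there are no solutions to compare. It serves only to bound the number of coarse solutions, so the clamps are never released. The dependency graph of the coarse system is not used. The same argument gives the exact count in Section 4.

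The counterexample is borrowed from [1], and only its verification is shortened. One signed formula replaces the classifier and the separate treatment of its values. The signs were suggested by Autio's remark that the smallest example is linear over $\mathbb F_3$ [1, Section 4]. No result of [1] is assumed.

## 2 Systems, clamps and fibres

Let $D$ be a loopless directed graph on a finite set $V$. For each $i\in V$, let $q_i:X_i\to Y_i$ be a surjection of finite nonempty sets, and let $q:X\to Y$ be the product of these maps. Every fibre of $q$ is itself a product of nonempty sets:

$$q^{-1}(y)=\prod_{i\in V}q_i^{-1}(y_i).$$

A *system* is a self-map $T$ of a product of nonempty sets indexed by $V$. Its components $T_i$ are its *mechanisms*, and its fixed points are its *equilibria*. It *respects* $D$ if $T_i(x)$ is determined by the $x_j$ with $j\to i$.

Call $F:X\to X$ *compatible* if it respects $D$ and $qF=Gq$ for some $G:Y\to Y$. Since $q$ is onto, the fine system $F$ determines the coarse system $G$.

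Given $B\subseteq V$ and $b\in X_B$, the *intervention* $F^{B=b}$ *clamps* each $i\in B$, making its mechanism the constant $b_i$. For compatible $F$,

$$q\,F^{B=b}=G^{B=q_B(b)}\,q, \tag{1}$$

because both sides equal $q_i(b_i)$ at $i\in B$ and are unchanged elsewhere. In particular, $q$ sends fixed points of $F^{B=b}$ to fixed points of $G^{B=q_B(b)}$.

**Definition 2.1.** A system is *simple* when each of its interventions, the empty one included, has exactly one fixed point.

As in [1], let $I$ be the set of coordinates where $q_i$ is injective. Let $C$ be the set of other coordinates where $Y_i$ is a single point, and put $P=V\setminus(I\cup C)$. Coordinates in $C$ are *erased* and those in $P$ are *partial*. The subgraph induced on $P$ is $D[P]$.

**Lemma 2.2** (Robert). *Let $T$ be a system respecting $D$. If the coordinates with nonconstant mechanisms induce an acyclic subgraph of $D$, then $T$ has exactly one fixed point.*

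*Proof.* List the coordinates with constant mechanisms first, then the others in topological order. Each $T_i$ depends only on earlier coordinates, so the equations $x_i=T_i(x)$ determine the $x_i$ one after another. □

## 3 The graph criterion

**Theorem 3.1** (Autio). *For $D$ and $q$ as in Section 2, these three conditions are equivalent.*

*(i) $D[P]$ has no directed cycle.*

*(ii) Whenever $F$ is compatible and simple, $G$ is simple.*

*(iii) Whenever $F$ is compatible and simple, $q$ maps $\mathrm{Fix}(F^{B=b})$ bijectively onto $\mathrm{Fix}(G^{B=q_B(b)})$ for all $B$ and $b$.*

*When (i) fails, some compatible simple $F$ has $|\mathrm{Fix}(F)|=1$ and $|\mathrm{Fix}(G)|=2$.*

### 3.1 Sufficiency: one equilibrium in each invariant fibre

*Proof of (i)⇒(iii)⇒(ii).* Let $F$ be compatible and simple, fix $B$ and $b$, and put $G'=G^{B=q_B(b)}$. Obtain $F'$ from $F^{B=b}$ by also clamping $C\setminus B$ at arbitrary values. Since $Y_i$ is a single point for $i\in C$, equation (1) gives $qF'=G'q$.

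If $G'(y)=y$, then $F'$ maps the fibre $q^{-1}(y)$ into itself. On this fibre $F'_i$ is constant for $i\in C$, which is clamped, and for $i\in I$, where $q_i^{-1}(y_i)$ is a single point. As $D[P]$ is acyclic, Lemma 2.2 gives exactly one fixed point of $F'$ in the fibre.

But $F'$ is an intervention of $F$, so it has only one fixed point altogether. Hence $G'$ has at most one. The unique fixed point of $F^{B=b}$ projects to a fixed point of $G'$, and (iii) follows. Finally, (iii) implies (ii) because each $q_B$ is onto. □

### 3.2 Necessity: a sign that the quotient forgets

*Proof of (ii)⇒(i) and the last assertion.* Suppose (i) fails. Let $1\to2\to\dots\to m\to1$ be a shortest cycle in $D[P]$, with indices read modulo $m$. A partial coordinate has two states with a common image and a third with a different image. We may therefore label the fine and coarse states at each cycle vertex by integers so that

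$$q_i(1)=q_i(-1)=1,\qquad q_i(0)=0.$$

Put $\epsilon_1=-1$ and $\epsilon_2=\dots=\epsilon_m=1$. On the cycle, define

$$G_i(y)=\mathbf 1[y_{i-1}=1],\qquad F_i(x)=\epsilon_i\,\mathrm{sgn}(x_{i-1})\,G_i(q(x)). \tag{2}$$

Off the cycle, let $F_i$ be any constant and $G_i$ its image under $q_i$. Then $F$ respects $D$. It also satisfies $qF=Gq$: in (2), $G_i(q(x))=0$ gives $F_i(x)=0$, while $G_i(q(x))=1$ gives $x_{i-1}\ne0$ and so $F_i(x)=\pm1$.

The fine mechanisms in (2) take values in $\{-1,0,1\}$, and on such inputs $F_i(x)=\epsilon_ix_{i-1}$. The coarse ones take values in $\{0,1\}$, and on such inputs $G_i(y)=y_{i-1}$. The fine and coarse fixed-point equations on the cycle are thus

$$-x_m=x_1=\dots=x_m\qquad\text{and}\qquad y_1=\dots=y_m\in\{0,1\}. \tag{3}$$

The first has only the zero solution, and the second has two solutions. So $|\mathrm{Fix}(F)|=1$ and $|\mathrm{Fix}(G)|=2$.

An intervention that misses the cycle leaves (3) unchanged and all other mechanisms constant, so it has exactly one fine fixed point. An intervention that meets the cycle leaves fewer than $m$ nonconstant mechanisms, all in $P$. By minimality of $m$, Lemma 2.2 applies. Thus $F$ is simple and $G$ is not. □

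## 4 The count without simplicity

The first two paragraphs of Section 3.1 make no use of simplicity. They therefore describe the coarse equilibria of any compatible system.

**Proposition 4.1.** *Suppose $D[P]$ is acyclic and $F$ is compatible. If $B\supseteq C$, then $q$ maps $\mathrm{Fix}(F^{B=b})$ bijectively onto $\mathrm{Fix}(G^{B=q_B(b)})$ for every $b\in X_B$. Consequently, for any one choice of $c\in X_C$,*

$$|\mathrm{Fix}(G)|=|\mathrm{Fix}(F^{C=c})|, \tag{4}$$

*and $G$ is simple if and only if $F^{B=b}$ has exactly one fixed point whenever $B\supseteq C$ and $b_C=c$.*

*Proof.* When $B\supseteq C$, the system $F'$ of Section 3.1 is $F^{B=b}$. Its fixed points lie over fixed points of $G'$ by (1), and we showed that exactly one lies over each. Clamping $C$ has no effect on a coarse system. Hence $G=G^{C=q_C(c)}$, and every intervention of $G$ equals $G^{B=q_B(b)}$ for some $B\supseteq C$ and some $b$ with $b_C=c$. Both consequences follow. □

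For illustration, take the non-simple system of [1, Section 6]. On $\{0,1,2\}\times\{0,1\}\times\{0,1\}$ it is

$$F(x)=\big(x_3(1+x_2),\ \mathbf 1[x_1=1],\ \mathbf 1[x_1\ne0]\big).$$

The quotient merges the values $1$ and $2$ of $x_1$, erases $x_2$ and keeps $x_3$. Clamping the injective coordinate at $x_3=1$ leaves no solution, so step 2 of the lifting argument is unavailable. Clamping the erased coordinate at $x_2=c$ leaves exactly the solutions $(0,c,0)$ and $(1+c,c,1)$. By (4), the coarse system has two equilibria.

## 5 Limits of the argument

**The counted points need not be original equilibria.** In the example, $(1+c,c,1)$ is not fixed by $F$. Without simplicity, Proposition 4.1 transports solutions only for interventions that clamp all erased coordinates. When $C$ is empty, this covers every intervention.

**A cycle does not condemn a particular system.** If $D[P]$ has a cycle, the theorem supplies one failing system. Other compatible systems on the same graph, such as constant ones, have simple quotients.

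**Status.** This note reproves Theorem 3.1 of [1] under its original hypotheses. It does not revisit that paper's results on minimal obstructions or retention. The proofs use no computation and have not been externally reviewed.
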